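\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Type}{\mathsf{Type}}
\newcommand{\unit}{\mathbf{1}}
\newcommand{\df}{=_{\mathrm{def}}}
\newcommand{\fst}{\mathsf{fst}}
\newcommand{\snd}{\mathsf{snd}}
\newcommand{\refl}{\mathsf{refl}}
\newcommand{\id}{\mathsf{id}}
\newcommand{\Sec}{\mathsf{Sec}}
\newcommand{\Hom}{\mathsf{Hom}}
\newcommand{\Args}{\mathsf{Args}}
\newcommand{\AlgHom}{\mathsf{AlgHom}}
\newcommand{\AlgEquiv}{\mathsf{AlgEquiv}}
\newcommand{\CoalgHom}{\mathsf{CoalgHom}}
\newcommand{\CoalgEquiv}{\mathsf{CoalgEquiv}}
\newcommand{\isContr}{\mathsf{isContr}}
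\newcommand{\isInd}{\mathsf{isInd}}
\newcommand{\isInit}{\mathsf{isInitAlg}}
\newcommand{\isFinal}{\mathsf{isFinal}}
\newcommand{\isHFinal}{\mathsf{isHFinal}}

\title{Configurations and Algebra Equivalences without Path Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof repair tool moves proofs from one datatype to another by means of a \emph{configuration}. Plante, Paul, Viola, Kavvos, and Ringer showed that a W-type configuration is the same as an algebra equivalence with homotopy-initial source. Their proof invokes the theorem of Awodey, Gambino, and Sojakova that induction is equivalent to homotopy-initiality, which in turn rests on calculations with paths between paths. We give a short, self-contained proof of both theorems that needs no such calculation. The two directions of the induction--initiality correspondence turn out to be two instances of one three-step lemma, a distributive law for relations between algebras. The proof works for arbitrary polynomials and carriers in intensional Martin-L\"of type theory with function extensionality.
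\end{abstract}

\section{Introduction}

When a datatype in a verified library is replaced, the programs and proofs that use it have to follow. Tools such as PUMPKIN~Pi~\cite{ringer,viola} automate this, given matching constructors, eliminators, and computation rules for the old and the new type. That input is called a configuration. The main theorem of Plante et al.~\cite[Theorem~3.11]{plante} says what a configuration is mathematically: over the signature of a W-type, the type of configurations is equivalent to the type of algebra equivalences with homotopy-initial source, and the algebra equivalence is unique.

This paper is concerned with the proof of that theorem. Most of its difficulty sits in a cited result of Awodey, Gambino, and Sojakova~\cite{ags12,ags17}, which identifies inductive algebras with homotopy-initial ones. Their argument describes the identity types of homomorphisms and of sections, and then verifies a coherence between paths in each direction.

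We show that these steps can be dropped, because \textbf{both directions are instances of one distributive law}. Applied to the graph of a homomorphism, the law derives initiality from induction. Applied to a relation that ignores its first argument, it derives induction from initiality.

\subsubsection*{Contributions}
The theorems below are known, and what we contribute is their proof.
\begin{itemize}
\item We prove the distributive law (Lemma~\ref{lem:dist}) and read off the equivalence of induction and homotopy-initiality for polynomial functors (Proposition~\ref{prop:ind-init}).
\item We deduce the theorem of Plante et al.\ as an equivalence of types, including its uniqueness clause (Theorem~\ref{thm:main}). We use nothing beyond the five textbook facts listed below. In particular, we never describe an identity type of homomorphisms, rewrite by a groupoid law, or appeal to a unit or associativity law for homomorphisms.
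\item For completeness, we also prove their dual theorem on M-type configurations (Theorem~\ref{thm:co}). That theorem is easier, and we claim no new idea for it.
\end{itemize}
The proofs are given in full on paper and have not been mechanized.

\subsection*{Motivation}

Consider repairing a library from unary to binary natural numbers. To connect the configuration with an algebra equivalence, we must show that the eliminator of $\mathtt{Nat}$ makes the type of homomorphisms into any algebra $(D,z,s)$ contractible. Such a homomorphism is a triple
\[
h:\mathtt{Nat}\to D,\qquad p_0:h\,\mathtt{zero}=z,\qquad p_1:(n:\mathtt{Nat})\to h\,(\mathtt{succ}\,n)=s\,(h\,n).
\]
An easy induction shows that $h$ agrees with the function $g$ defined by recursion. But $D$ need not be a set, so we must also compare $p_0$ and $p_1$ with the corresponding witnesses for $g$. This comparison is where path algebra normally enters.

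Suppose that we instead solve the recursion equations in the family $n\mapsto(y:D)\times(g\,n=y)$. Every fiber is contractible, so the type of solutions is contractible, witnesses included. Solutions project to homomorphisms, and induction lifts every homomorphism to a solution. The homomorphisms thus form a retract of a contractible type, and nothing is left to compare. Section~\ref{sec:proof} makes this precise.

\subsection*{Type Theory and Standard Facts}

Our setting is that of~\cite{plante}: intensional Martin-L\"of type theory with dependent products, dependent sums, identity types, a unit type $\unit$ with element $\ast$, and function extensionality. As in Agda, functions satisfy the judgmental $\eta$ rule. Shapes, positions, carriers, and motives range over an arbitrary universe $\Type$ closed under these type formers. We assume neither univalence, nor any truncation condition, nor the existence of W-types.

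Dependent products are written $(x:T)\to U\,x$ and dependent sums $(x:T)\times U\,x$. We use $=$ for paths, $\bullet$ for their composition, $\equiv$ for judgmental equality, and $\circ$ for composition of functions, dependent or not. For $p:y=y'$ and a family $U$, backward transport is the equivalence $p^*:U\,y'\to U\,y$ with $\refl^*\equiv\id$. We set $\isContr\,T\df(t:T)\times((t':T)\to t=t')$. We freely curry, reorder independent components, and omit binder types that can be inferred.

The following facts concern arbitrary types, and none requires univalence~\cite{hott,rijke}.
\begin{enumerate}
\item[(F1)] \emph{Products distribute over sums}~\cite[Theorem~2.15.7]{hott}. The map $(h,s)\mapsto\lambda x.\,(h\,x,s\,x)$ is an equivalence
\[
\big(h:(x:T)\to U\,x\big)\times\big((x:T)\to V\,x\,(h\,x)\big)\;\simeq\;\big((x:T)\to(y:U\,x)\times V\,x\,y\big).
\]
\item[(F2)] \emph{Paths of pairs.} We have $\big((y,z)=(y',z')\big)\simeq(p:y=y')\times(z=p^*z')$. This is \cite[Theorem~2.7.2]{hott}, with the transport moved to the other side by induction on $p$.
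\item[(F3)] \emph{Contractibility}~\cite[\S3.11]{hott}. Singletons $(y:T)\times(t=y)$ are contractible. Contractible types are closed under retracts, identity types, sums with contractible base, and products with any base. If $T$ is contractible and $t:T$, then $(x:T)\times U\,x\simeq U\,t$.
\item[(F4)] \emph{Invariance.} Up to equivalence, sums and products are unchanged by fiberwise equivalences and by reindexing along an equivalence. In particular, pre- and postcomposition with an equivalence are equivalences. An equivalence induces equivalences of identity types.
\item[(F5)] \emph{Propositions.} The type $\isContr\,T$ is a proposition, as is any product of propositions and any type that is contractible whenever it is inhabited. Propositions that imply each other are equivalent.
\end{enumerate}

\section{Configurations via Sections}

We first recall the definitions that occur in the theorem, and then express eliminators and homomorphisms in a common form. Fix a \emph{polynomial}, that is, a type $A$ and a family $B:A\to\Type$. Its functor is
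\[
P\,T\df(a:A)\times(B\,a\to T),\qquad P\,f\,(a,u)\df(a,f\circ u).
\]

\begin{definition}[Algebras and Their Equivalences {\cite[\S3.1]{plante}}]\label{def:alg}
An \emph{algebra} is a carrier $C$ with a map $\sigma:P\,C\to C$. For algebras $X=(C,\sigma)$ and $Y=(D,\tau)$, let
\begin{align*}
\AlgHom\,X\,Y&\df(h:C\to D)\times(h\circ\sigma=\tau\circ P\,h),\\
\isInit\,X&\df(Y)\to\isContr\,(\AlgHom\,X\,Y),\\
\AlgEquiv\,X\,Y&\df(f:\AlgHom\,X\,Y)\times\big((g:\AlgHom\,Y\,X)\times(g\circ f=\id_X)\big)\\
&\hspace{10.3em}\times\big((g':\AlgHom\,Y\,X)\times(f\circ g'=\id_Y)\big).
\end{align*}
The last type uses composites and identities of homomorphisms. All we need to know about them is that their carrier maps are the composite and the identity functions. We call $X$ \emph{homotopy-initial}, or just \emph{initial}, when $\isInit\,X$ holds. This is a proposition by (F5).
\end{definition}

\begin{definition}[W-type Configuration {\cite[Definitions~2.2 and~3.9]{plante}}]
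At the W-type signature of $(A,B)$, the argument lists, inductive hypotheses, and cases of Plante et al.\ unfold as follows. Here $\alpha:\unit\to\Args\,C\to C$, $E:C\to\Type$, and $s:(x:C)\to E\,x$.
\begin{align*}
\Args\,C&\df(a:A)\times(B\,a\to C)\times\unit,\\
\mathsf{IH}\,E\,(a,u,\ast)&\df\big((b:B\,a)\to E\,(u\,b)\big)\times\unit,\\
\mathsf{mkIH}\,s\,(a,u,\ast)&\df(s\circ u,\ast),\\
\mathsf{Cases}\,\alpha\,E&\df(o:\unit)\,(w:\Args\,C)\to\mathsf{IH}\,E\,w\to E\,(\alpha\,o\,w).
\end{align*}
An element of $\mathsf{WTypeIndAlg}\,A\,B\,C$ consists of a constructor $\alpha$, an eliminator, and a $\beta$ law:
\begin{align*}
\mathsf{ind}&:(E:C\to\Type)\,(c:\mathsf{Cases}\,\alpha\,E)\,(x:C)\to E\,x,\\
\beta&:(E)\,(c)\,(o)\,(w)\to\mathsf{ind}\,E\,c\,(\alpha\,o\,w)=c\,o\,w\,(\mathsf{mkIH}\,(\mathsf{ind}\,E\,c)\,w).
\end{align*}
A \emph{W-type configuration} supplies this structure twice:
\[
\mathsf{WTypeConfig}\,A\,B\,C\,D\df\mathsf{WTypeIndAlg}\,A\,B\,C\times\mathsf{WTypeIndAlg}\,A\,B\,D.
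\]
\end{definition}

It is convenient to keep each function produced by the eliminator together with its $\beta$ law, as in~\cite{ags17,kaposi}.

\begin{definition}[Displayed Algebra and Section]
A \emph{displayed algebra} $(E,e)$ over $X=(C,\sigma)$ is a motive $E:C\to\Type$ with a case
\[
e:(a:A)\,(u:B\,a\to C)\to\big((b:B\,a)\to E\,(u\,b)\big)\to E\,(\sigma(a,u)).
\]
Its type of \emph{sections}, and the statement that $X$ is \emph{inductive}, are
\begin{align*}
\Sec\,(E,e)&\df\big(s:(x:C)\to E\,x\big)\times\big((a)\,(u)\to s\,(\sigma(a,u))=e\,a\,u\,(s\circ u)\big),\\
\isInd\,X&\df(E)\,(e)\to\Sec\,(E,e).
\end{align*}
\end{definition}

\begin{example}[Homomorphisms as Sections]\label{ex:hom}
An algebra $Y=(D,\tau)$ gives a displayed algebra over $X$ with constant motive $D$ and case $\lambda a\,u\,v.\,\tau(a,v)$. Its type of sections is
\[
\Hom\,X\,Y\df(h:C\to D)\times\big((a)\,(u)\to h\,(\sigma(a,u))=\tau(a,h\circ u)\big).
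\]
Function extensionality and currying give $\Hom\,X\,Y\simeq\AlgHom\,X\,Y$ without changing the carrier map. We may therefore test initiality with $\Hom$.
\end{example}

\begin{lemma}[Eliminators as Sections]\label{lem:unfold}
For every carrier $C$,
\[
\mathsf{WTypeIndAlg}\,A\,B\,C\;\simeq\;(\sigma:P\,C\to C)\times\isInd\,(C,\sigma).
\]
\end{lemma}
\begin{proof}
By (F1), a pair $(\mathsf{ind},\beta)$ amounts to a function sending each $E$ and $c$ to an element of
\[
\big(s:(x:C)\to E\,x\big)\times\big((o)\,(w)\to s\,(\alpha\,o\,w)=c\,o\,w\,(\mathsf{mkIH}\,s\,w)\big).
\]
Reindex by (F4) along the equivalences $\sigma\mapsto\alpha$, $e\mapsto c$, and $(a,u)\mapsto(o,w)$, which only curry and insert units:
\[
\alpha\,{\ast}\,(a,u,\ast)\df\sigma(a,u),\qquad c\,{\ast}\,(a,u,\ast)\,(k,\ast)\df e\,a\,u\,k,\qquad(o,w)\df(\ast,(a,u,\ast)).
\]
The displayed type becomes $\Sec\,(E,e)$.
\end{proof}

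\section{A Distributive Law for Algebras}\label{sec:proof}

We now introduce relations between algebras and extend (F1) to them. We then use the extension to connect induction with initiality, and finally configurations with algebra equivalences. Throughout, $X=(C,\sigma)$ and $Y=(D,\tau)$ are algebras.

\subsection{Warming Up to Relations}

\begin{definition}[Compatible Relation]
A \emph{compatible relation} from $X$ to $Y$ is a family $R:C\to D\to\Type$ with a function
\[
r:(a)\,(u:B\,a\to C)\,(v:B\,a\to D)\to\big((b)\to R\,(u\,b)\,(v\,b)\big)\to R\,(\sigma(a,u))\,(\tau(a,v)).
\]
No law is imposed on $r$. We obtain displayed algebras over $X$ by summing over the second argument of $R$, or by substituting a homomorphism $(h,p):\Hom\,X\,Y$ for it:
\begin{align*}
\Sigma R&\df\Big(\lambda x.\,(y:D)\times R\,x\,y,\;\;\lambda a\,u\,w.\,\big(\tau(a,\fst\circ w),\;r\,a\,u\,(\fst\circ w)\,(\snd\circ w)\big)\Big),\\
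R[h,p]&\df\Big(\lambda x.\,R\,x\,(h\,x),\;\;\lambda a\,u\,k.\,(p\,a\,u)^*\,(r\,a\,u\,(h\circ u)\,k)\Big).
\end{align*}
The transport is taken in the family $R\,(\sigma(a,u))$.
\end{definition}

\begin{example}[Graph of a Homomorphism]\label{ex:graph}
For $(g,q):\Hom\,X\,Y$, the graph $R\,x\,y\df(g\,x=y)$ is compatible. Given $k:(b)\to g\,(u\,b)=v\,b$, take
\[
r\,a\,u\,v\,k\df q\,a\,u\bullet\mathsf{ap}\,(\lambda v'.\,\tau(a,v'))\,(\mathsf{funext}\,k)\;:\;g\,(\sigma(a,u))=\tau(a,v).
\]
Only the type of this term will matter.
\end{example}

\begin{lemma}[Distributive Law]\label{lem:dist}
For every compatible relation $R$ from $X$ to $Y$,
\[
\Sec\,(\Sigma R)\;\simeq\;(f:\Hom\,X\,Y)\times\Sec\,(R[f]).
\]
\end{lemma}
\begin{proof}
Let $h$ range over $C\to D$ and $s$ over $(x:C)\to R\,x\,(h\,x)$. Under the binders $a$ and $u$, abbreviate
\[
x_0\df\sigma(a,u),\qquad y_0\df\tau(a,h\circ u),\qquad z_0\df r\,a\,u\,(h\circ u)\,(s\circ u).
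\]
Then
\begin{align*}
\Sec\,(\Sigma R)
&\simeq(h)\times(s)\times\big((a)\,(u)\to(h\,x_0,\,s\,x_0)=(y_0,z_0)\big)\\
&\simeq(h)\times(s)\times\big((a)\,(u)\to(p:h\,x_0=y_0)\times(s\,x_0=p^*z_0)\big)\\
&\simeq(h)\times\big(p:(a)\,(u)\to h\,x_0=y_0\big)\times(s)\times\big((a)\,(u)\to s\,x_0=(p\,a\,u)^*z_0\big).
\end{align*}
The first step writes the underlying function of a section as $\lambda x.\,(h\,x,s\,x)$, by (F1) and (F4). The second is (F2). The third is (F1), followed by exchanging $s$ and $p$. In the last line, the first two components form an element $(h,p)$ of $\Hom\,X\,Y$, and the other two form an element of $\Sec\,(R[h,p])$, both by definition.
\end{proof}

\subsection{Connecting Induction and Initiality}

The next statement is due to Awodey, Gambino, and Sojakova~\cite{ags17}. We prove it by applying Lemma~\ref{lem:dist} twice.

\begin{proposition}[Induction is Initiality]\label{prop:ind-init}
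For every algebra $X$, we have $\isInd\,X\simeq\isInit\,X$.
\end{proposition}
\begin{proof}
\emph{Part 1: An inductive algebra is initial.}
Let $X$ be inductive and let $Y$ be any algebra. Induction gives some $(g,q):\Hom\,X\,Y$ (Example~\ref{ex:hom}). Let $R$ be its graph (Example~\ref{ex:graph}). The fibers of the motive of $\Sigma R$ are the singletons $(y:D)\times(g\,x=y)$. A section of $\Sigma R$ consists of a function into these contractible types and a family of paths in them, so $\Sec\,(\Sigma R)$ is contractible by (F3). By Lemma~\ref{lem:dist}, so is
\[
(f:\Hom\,X\,Y)\times\Sec\,(R[f]).
\]
Induction also gives $s_f:\Sec\,(R[f])$ for every $f$. The maps $f\mapsto(f,s_f)$ and $\fst$ exhibit $\Hom\,X\,Y$ as a retract of this contractible type. Hence $\Hom\,X\,Y$ is contractible.

\medskip\noindent
\emph{Part 2: Over an initial algebra, every type of sections is contractible.}
Let $X$ be initial and let $(E,e)$ be displayed over $X$. Define a compatible relation from $X$ to itself by
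\[
R\,x\,y\df E\,y,\qquad r\,a\,u\,v\,k\df e\,a\,v\,k.
\]
The motive of $\Sigma R$ is constantly $T\df(y:C)\times E\,y$, and its case does not depend on $u$. Thus
\[
\Sec\,(\Sigma R)\equiv\Hom\,X\,(T,\theta),\quad\text{where}\quad\theta(a,w)\df\big(\sigma(a,\fst\circ w),\;e\,a\,(\fst\circ w)\,(\snd\circ w)\big),
\]
and this type is contractible by initiality. The type $\Hom\,X\,X$ is contractible too, and it contains $\iota\df(\id,\lambda a\,u.\,\refl)$. Since $\refl^*\equiv\id$, we have $R[\iota]\equiv(E,e)$. Lemma~\ref{lem:dist} and (F3) now give
\[
\Sec\,(\Sigma R)\;\simeq\;(f:\Hom\,X\,X)\times\Sec\,(R[f])\;\simeq\;\Sec\,(R[\iota])\;\equiv\;\Sec\,(E,e),
\]
so $\Sec\,(E,e)$ is contractible.

\medskip\noindent
By Part~2 and (F3), initiality of $X$ makes $\isInd\,X$ contractible. With Part~1, it follows that the two types in the statement imply each other and that $\isInd\,X$ is contractible whenever it is inhabited. They are therefore equivalent by (F5).
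\end{proof}

\subsection{Connecting Configurations and Equivalences}

A configuration is now a pair of initial algebras. It remains to exchange the initiality of the second algebra for an equivalence with the first.

\begin{lemma}[Equivalences out of an Initial Algebra]\label{lem:equiv}
If $X$ is initial, then $\AlgEquiv\,X\,Y\simeq\isInit\,Y$, and $\AlgEquiv\,X\,Y$ is contractible whenever it is inhabited.
\end{lemma}
\begin{proof}
Suppose that $Y$ is initial. Then the four types of homomorphisms among $X$ and $Y$ are contractible. The type $\AlgEquiv\,X\,Y$ is an iterated sum of such types and their identity types, so it is contractible by (F3).

Conversely, suppose that we have an algebra equivalence. It provides $(f,p):\Hom\,X\,Y$, and applying $\fst$ to its two equations shows that the function $f$ is an equivalence. For any algebra $Z=(N,\rho)$ and any function $\ell:D\to N$,
\begin{align*}
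&\big((a)\,(v:B\,a\to D)\to\ell\,(\tau(a,v))=\rho(a,\ell\circ v)\big)\\
&\quad\simeq\big((a)\,(u:B\,a\to C)\to\ell\,(\tau(a,f\circ u))=\rho(a,\ell\circ f\circ u)\big)\\
&\quad\simeq\big((a)\,(u:B\,a\to C)\to\ell\,(f\,(\sigma(a,u)))=\rho(a,\ell\circ f\circ u)\big),
\end{align*}
by reindexing along $u\mapsto f\circ u$ and then transporting along $p\,a\,u$. Summing over $\ell$ and reindexing along $\ell\mapsto\ell\circ f$ gives $\Hom\,Y\,Z\simeq\Hom\,X\,Z$, by (F4). Hence $Y$ is initial.

The two paragraphs together show that $\AlgEquiv\,X\,Y$ is contractible whenever it is inhabited, and (F5) gives the equivalence.
\end{proof}

\begin{theorem}[Configurations are Algebra Equivalences {\cite[Theorem~3.11]{plante}}]\label{thm:main}
For every polynomial $(A,B)$ and all carriers $C$ and $D$,
\begin{align*}
\mathsf{WTypeConfig}\,A\,B\,C\,D\;\simeq\;&(\sigma:P\,C\to C)\times(\tau:P\,D\to D)\\
&\times\AlgEquiv\,(C,\sigma)\,(D,\tau)\times\isInit\,(C,\sigma).
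\end{align*}
The algebra equivalence is unique: for every element of the right-hand side, the type $\AlgEquiv\,(C,\sigma)\,(D,\tau)$ is contractible.
\end{theorem}
\begin{proof}
Write $X=(C,\sigma)$ and $Y=(D,\tau)$. Then
\begin{align*}
\mathsf{WTypeConfig}\,A\,B\,C\,D
&\simeq(\sigma)\times(\tau)\times\isInd\,X\times\isInd\,Y&&\text{(Lemma~\ref{lem:unfold})}\\
&\simeq(\sigma)\times(\tau)\times\isInit\,X\times\isInit\,Y&&\text{(Proposition~\ref{prop:ind-init})}\\
&\simeq(\sigma)\times(\tau)\times\isInit\,X\times\AlgEquiv\,X\,Y&&\text{(Lemma~\ref{lem:equiv}).}
\end{align*}
Exchange the last two factors. Uniqueness is the second assertion of Lemma~\ref{lem:equiv}.
\end{proof}

This is the correspondence that repair uses. The maps $\sigma$ and $\tau$ are the configured constructors with their unit arguments erased. Since $\Hom\,X\,Y$ is contractible, the forward map of the algebra equivalence equals the fold of $\tau$ defined by the eliminator of $C$.

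\subsection{Discussion: Where the Coherences Went}\label{sec:discussion}

Proposition~\ref{prop:ind-init} contains three obligations, each of which is usually met by reasoning about paths between paths~\cite[\S\S4--5]{ags17}.

\emph{Homomorphisms must be unique.} The usual proof characterizes a path between homomorphisms as a homotopy with a coherence. It builds the homotopy by induction and then rearranges its $\beta$ law into that coherence. Part~1 performs the same induction, with motive $g\,x=h\,x$, but never takes the resulting section apart. The only equation to check is $\fst\,(f,s_f)\equiv f$.

\emph{The derived eliminator must satisfy its $\beta$ law.} The usual proof folds into the total space, transports along a path from the projected fold to the identity, and then calculates how the result acts on constructors. In Part~2, the $\beta$ law is a component of $\Sec\,(R[f])$ for every $f$. Contracting $f$ to $\iota$ therefore delivers the function and its law together.

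\emph{The eliminator and its $\beta$ law must be unique.} This is what makes Theorem~\ref{thm:main} an equivalence of types and not just a pair of implications. The usual proof characterizes paths between sections. Here no further argument is needed, because Part~2 already gives contractibility.

\section{Dualizing: M-type Configurations}

Plante et al.\ prove a companion theorem for coinductive types~\cite[\S4.4]{plante}. No dependent eliminator is involved, so the analogues of Lemmas~\ref{lem:unfold} and~\ref{lem:equiv} suffice. The argument uses no computation rule for transport, and so it also applies to the cubical path types in which they state the theorem.

\begin{definition}[Coalgebras and Their Equivalences]
A \emph{coalgebra} is a carrier $C$ with a map $\gamma:C\to P\,C$. For coalgebras $Z=(S,\delta)$ and $X=(C,\gamma)$, let
\begin{align*}
\CoalgHom\,Z\,X&\df(\ell:S\to C)\times(P\,\ell\circ\delta=\gamma\circ\ell),\\
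\isFinal\,X&\df(Z)\to(m:\CoalgHom\,Z\,X)\times\big((m':\CoalgHom\,Z\,X)\to\fst\,m=\fst\,m'\big),\\
\isHFinal\,X&\df(Z)\to\isContr\,(\CoalgHom\,Z\,X).
\end{align*}
An element of $\CoalgEquiv\,X\,Y$ is an equivalence of carriers with homomorphism witnesses for the map and its inverse. The type $\CoalgEquiv^{\mathsf H}\,X\,Y$ is defined like $\AlgEquiv$, with $\CoalgHom$ in place of $\AlgHom$.
\end{definition}

\begin{definition}[M-type Configuration]
A \emph{destructor} on $C$ is a map $d_C:\unit\to C\to\Args\,C$. Given a destructor $d$ on $S$, the \emph{computation rule} for $\ell:S\to C$ is the type
\[
(o:\unit)\,(z:S)\to d_C\,o\,(\ell\,z)=\mathsf{map}\,\ell\,(d\,o\,z),\qquad\text{where }\mathsf{map}\,\ell\,(a,u,\ast)\df(a,\ell\circ u,\ast).
\]
A \emph{coinductive structure} on $C$ is a destructor $d_C$ together with, for all $S$ and $d$, a corecursor $S\to C$, a proof of its computation rule, and a proof that any function satisfying that rule equals the corecursor. A \emph{homotopy} coinductive structure asks for the last equality between pairs of a function and a proof of its rule. The types $\mathsf{CoConfig}\,C\,D$ and $\mathsf{HCoConfig}\,C\,D$ consist of a structure of the respective kind on each of $C$ and $D$.
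\end{definition}

\begin{theorem}[M-type Configurations are Coalgebra Equivalences {\cite[\S4.4]{plante}}]\label{thm:co}
Fix a polynomial and carriers $C$ and $D$. Let $\gamma:C\to P\,C$ and $\gamma':D\to P\,D$ vary, and write $X=(C,\gamma)$ and $Y=(D,\gamma')$. Then
\begin{align*}
\mathsf{CoConfig}\,C\,D&\;\leftrightarrow\;(\gamma)\times(\gamma')\times\CoalgEquiv\,X\,Y\times\isFinal\,X,\\
\mathsf{HCoConfig}\,C\,D&\;\simeq\;(\gamma)\times(\gamma')\times\CoalgEquiv^{\mathsf H}\,X\,Y\times\isHFinal\,X,
\end{align*}
where $\leftrightarrow$ means that there are maps in both directions.
\end{theorem}
\begin{proof}
The equivalence $j(a,u)\df(a,u,\ast)$ satisfies $\mathsf{map}\,\ell\circ j=j\circ P\,\ell$. Reindex the destructors as $d_C\df\lambda o.\,j\circ\gamma$ and $d\df\lambda o.\,j\circ\delta$. Cancelling $j$, reversing the path, and applying function extensionality shows that the computation rule for $\ell$ is equivalent to $P\,\ell\circ\delta=\gamma\circ\ell$. By (F1) and (F4), coinductive structures on $C$ are therefore equivalent to $(\gamma)\times\isFinal\,X$, and homotopy ones to $(\gamma)\times\isHFinal\,X$. The same holds for $D$.

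Either kind of coalgebra equivalence provides an equivalence $f:C\to D$ with $P\,f\circ\gamma=\gamma'\circ f$. By (F4), $P\,f$ is an equivalence as well. For any $Z=(S,\delta)$ and $\ell:S\to C$, we thus have
\[
(P\,\ell\circ\delta=\gamma\circ\ell)\simeq(P\,f\circ P\,\ell\circ\delta=P\,f\circ\gamma\circ\ell)\simeq(P\,(f\circ\ell)\circ\delta=\gamma'\circ f\circ\ell).
\]
Summing over $\ell$ gives an equivalence $\CoalgHom\,Z\,X\simeq\CoalgHom\,Z\,Y$ that acts on carrier maps by $\ell\mapsto f\circ\ell$. Hence both kinds of finality pass from $X$ to $Y$.

Conversely, if $X$ and $Y$ are final, there are homomorphisms in both directions. Composites and identities are homomorphisms, so uniqueness makes the two carrier maps mutually inverse. This gives an element of $\CoalgEquiv\,X\,Y$ and completes the first claim. If $X$ and $Y$ are homotopy-final, then $\CoalgEquiv^{\mathsf H}\,X\,Y$ is an iterated sum of contractible types and so is contractible. For homotopy-final $X$, (F5) therefore gives $\CoalgEquiv^{\mathsf H}\,X\,Y\simeq\isHFinal\,Y$, which completes the second claim.
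\end{proof}

\section{Related Work}

\textbf{Proof Repair.}
Configurations come from Ringer et al.~\cite{ringer} and were extended to quotients by Viola et al.~\cite{viola}. Their internal definition, and the statements of Theorems~\ref{thm:main} and~\ref{thm:co}, belong to Plante et al.~\cite{plante}. We keep their outer decomposition, which passes through a pair of initial algebras, and replace their appeal to~\cite{ags17} by Lemma~\ref{lem:dist} and its two applications. They also translate general signatures into W-type and M-type signatures. Those translations are separate results, which we neither use nor reprove.

\textbf{Induction and Initiality.}
The closest earlier work is that of Awodey, Gambino, and Sojakova~\cite{ags12,ags17}, compared with ours in Section~\ref{sec:discussion}. The total algebra and the induction on an identity type are already in their proof, and the first paragraph of the proof of Lemma~\ref{lem:equiv} is their Proposition~5.2. Sojakova~\cite{sojakova} extends their method to a class of higher inductive types. Gylterud and Stenholm~\cite[\S6.3]{gylterud} likewise prove an initiality theorem by characterizing paths between homomorphisms. Sattler and W\"arn~\cite[Lemma~3.1]{sattler} record the case of the natural numbers as standard, without proof.

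For algebras on sets there is a short categorical argument using equalizers, developed in great generality by Altenkirch et al.~\cite[Theorem~34]{qiit}. To run it on arbitrary types, one must first establish the category laws and the universal property of equalizers with the homomorphism witnesses included. Lemma~\ref{lem:dist} can be seen as a substitute for that universal property, stated in a displayed form that does not mention composition.

\textbf{Relations and Singletons.}
The ingredients of our argument are familiar. Compatible relations are proof-relevant congruences, whose connection with induction was studied by Hermida and Jacobs~\cite{hermida}. Part~1 of Proposition~\ref{prop:ind-init} follows the pattern of Voevodsky's derivation of function extensionality from its weak form~\cite[\S4.9]{hott}, which takes a retract of a product of singletons. Escard\'o~\cite{escardo} also uses a retract of a singleton to prove the universal property of the natural numbers. Part~2 adapts the standard derivation of a dependent universal property from a non-dependent one by lifting through a total space; see, for instance, Kraus~\cite[Lemma~7.6.6]{kraus}. What we have not seen elsewhere is the use of one distributive law on sections, $\beta$ laws included, for both directions, and in particular the retraction of Part~1, which leaves no coherence to verify.

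\section{Conclusion}

The identification of W-type configurations with algebra equivalences out of an initial algebra needs little beyond the fact that products distribute over sums. Once that fact is extended to compatible relations, induction and initiality each follow from the other by choosing a relation, and the uniqueness of the eliminator comes with them. The rest of the proof reindexes sums and products. No calculation with higher paths is required, even when the shapes, positions, and carriers are not sets.

\end{document}
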